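# ASYMPTOTIC INDEPENDENCE OF LINEAR FORMS AND STRONG MIXING OF NON-GAUSSIAN ARRAYS

Claude

*Autonomous unpublished manuscript*

Consider two families, of arbitrary size, of linear forms in i.i.d. rv's, and let $P$ and $Q$ be the orthogonal projections on the spans of their coefficient vectors. The common law is assumed to be non-normal, to have a positive and sufficiently regular density, to satisfy a Poincaré inequality, and either to be symmetric or to have infinitely many nonzero odd cumulants. It is proved that, along any sequence of such pairs, the strong-mixing coefficient tends to zero iff the maximal correlation does, and iff $\|P^{\circ k}Q^{\circ l}\|\to0$ for all $k,l\ge1$ (with $k+l$ even if the law is symmetric). Here $P^{\circ k}$ is the entrywise power. This characterizes strong mixing for all linear arrays and fields with such innovations, stationary or not. When the log-density has a bounded second derivative, a dimension-free bound on the maximal correlation is also obtained. An application is made to generalized empirical processes.

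*AMS subject classifications.* 60G10, 60E15, 60F17, 62E10.

*Key words and phrases.* Strong mixing, maximal correlation, linear forms, Kolmogorov–Rozanov theorem, Darmois–Skitovich theorem.

## 1. Introduction

Let $\{e_j\}$ be i.i.d. rv's with mean 0 and variance 1, and let $Y_{Ni}=\sum_j b_{Nij}e_j$ be an array of linear forms. Limit theorems for such arrays are often derived from a mixing hypothesis. Thus Mehra and Sudhakara Rao [14] proved the weak convergence of generalized empirical processes in the weighted metrics $d_q$ for strong-mixing arrays, which need not be stationary (see also [20]). They chose strong mixing because, unlike $\phi$-mixing, it admits Gaussian autoregressions.

In the Gaussian case this hypothesis always reduces to linear algebra. Let $P$ and $Q$ be the orthogonal projections of $\ell^2$ on the spans of the coefficient vectors of two families of forms. Kolmogorov and Rozanov [13] showed that the maximal correlation $\rho$ and the strong-mixing coefficient $\alpha$ between the families satisfy $\alpha\le\rho=\|PQ\|\le2\pi\alpha$.

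For other innovations even a first order autoregression may fail to be strong mixing [1]. Sufficient conditions for linear processes, based on invertibility and on the decay of the coefficients, were given by Gorodetskii [9], Withers [22] and Pham and Tran [19]. See [7] for fields and [10] for causal arrays. Maximal correlations have been computed or bounded for partial sums, Lévy processes and spin systems ([6], [4], [18]).

Exact independence is settled by the Darmois–Skitovich theorem (see [12]): two forms in finitely many non-normal variables are independent only if no variable enters both. Asymptotic independence of large families is a different matter. As we shall see, two narrow bands of Fourier coefficients can be nearly independent although every variable enters both equally. The sample mean, on the other hand, is nearly independent of each single linear form in the residuals, but not of all the residuals together.

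The object of this paper is to find the exact criterion. For non-normal laws satisfying Conditions I–III below, which include the Laplace, logistic and Gumbel laws and finite normal mixtures, we prove that along any sequence of pairs of families

$$\alpha\to0\iff\rho\to0\iff\|P^{\circ k}Q^{\circ l}\|\to0\ \text{ for all admissible }(k,l).$$

All pairs $k,l\ge1$ are admissible for an asymmetric law, and those with $k+l$ even for a symmetric one. Nothing is assumed about the number of forms, stationarity, invertibility or decay. Within this class of laws, therefore, every strong-mixing linear array is $\rho$-mixing. Moreover, whether an array is mixing depends on the law only through its being normal, symmetric or asymmetric.

We borrow the covariance representation of Helffer and Sjöstrand [11], and the device, familiar from [15], of smoothing a function and then keeping its components of low degree. Section 2 fixes the notation and derives the inequalities we need. Section 3 proves a sufficient condition for asymptotic independence. The main results, and their consequences for arrays and for weak convergence relative to $d_q$, are in Section 4.

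## 2. Mixing inequalities

The $e_j$ are indexed by a countable set and have law $\mu$, with mean 0, variance 1 and cumulants $\kappa_m$. We write $|\cdot|$ for the $\ell^2$ norm of a vector or tensor, $\|\cdot\|$ for an $L^2$ or operator norm, and $K$ for a generic constant.

For $u\in\ell^2$ put $e(u)=\sum u_je_j$. For a closed subspace $U$ let $\mathscr M(U)$ be the $\sigma$-algebra generated by $\{e(u):u\in U\}$. Given two such subspaces, set

$$\alpha(U,V)=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|,\qquad \rho(U,V)=\sup\operatorname{Corr}(f,g),$$

where $A$ and $f\in L^2$ are $\mathscr M(U)$-measurable, and $B$ and $g\in L^2$ are $\mathscr M(V)$-measurable. Clearly $\alpha\le\rho$.

Let $P,Q$ be the projections on $U,V$, let $P_j,Q_j$ be their columns, and put $\tau=\sup_j|P_j||Q_j|$. For a tensor $T$ let $\operatorname{dg}T=(T_{j\cdots j})_j$. Define

$$\gamma_{kl}=\sup\{\langle\operatorname{dg}T,\operatorname{dg}T'\rangle:\ T\in U^{\otimes k},\ T'\in V^{\otimes l},\ |T|,|T'|\le1\}.\tag{2.1}$$

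On $U^{\otimes k}$ the map $\operatorname{dg}$ is a contraction with $\operatorname{dg}\operatorname{dg}^*=P^{\circ k}=(P_{ij}^k)$. Hence $\gamma_{kl}=\|(P^{\circ k})^{1/2}(Q^{\circ l})^{1/2}\|$, and

$$\gamma_{11}=\|PQ\|,\qquad \gamma_{kl}^2\le\|P^{\circ k}Q^{\circ l}\|\le\gamma_{kl}.\tag{2.2}$$

If $1_J$ is the projection on a set $J$ of coordinates, splitting the inner product in (2.1) gives

$$\gamma_{kl}\le\|1_{J^c}P\|+\|1_JQ\|.\tag{2.3}$$

In the following conditions $\varphi$ ranges over $C_c^\infty(\mathbb R)$ and the norms are those of $L^2(\mu)$.

**Condition I.** $\operatorname{Var}_\mu\varphi\le C_0\|\varphi'\|^2$.

**Condition II.** $\mu$ has a density $e^{-W}$ with $W$ locally Lipschitz on $\mathbb R$. With $w=W'$, for each $\varepsilon>0$ there is a $C_\varepsilon>0$ such that

$$\big|\,\|w\varphi-\varphi'\|^2-\|\varphi'\|^2\big|\le\varepsilon\|\varphi'\|^2+C_\varepsilon\|\varphi\|^2 .$$

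**Condition III.** $\mu$ is symmetric, or infinitely many of its odd cumulants are nonzero.

Condition I implies that $\mu$ has an exponential moment ([2], Chapter 4).

REMARK 2.1. Conditions I and II hold if $w$ is locally of bounded variation, is $C^1$ for large $|x|$, and satisfies $\liminf w(x)\operatorname{sgn}x>0$ and $w'=o(w^2)$ as $|x|\to\infty$. For I see [2], Chapter 4. The difference $\Delta$ in II equals $\int\varphi^2e^{-W}dw$. A compact interval contributes at most $\varepsilon\|\varphi'\|^2+K_\varepsilon\|\varphi\|^2$, by Sobolev's inequality. If the interval is large, the rest is at most $\varepsilon\|w\varphi\|^2\le\varepsilon(4\|\varphi'\|^2+2|\Delta|)$, and II follows.

Condition III is automatic for sub-Gaussian $\mu$. The Laplace transform $M$ then has order at most 2, so $M(s)/M(-s)$ cannot be the exponential of a polynomial of degree 3 or more.

LEMMA 2.1. *If $\mu$ has moments of all orders, then $|\kappa_{k+l}|\gamma_{kl}\le K\alpha(U,V)^{1/2}$, where $K$ depends only on $\mu,k,l$.*

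PROOF. For a finitely supported tensor let $I(T)=\sum T_{i_1\cdots i_k}\,{:}e_{i_1}\cdots e_{i_k}{:}$, where the colons denote the Wick (Appell) product. By the diagram formula [8], the expectation of a product of Wick products is a sum of products of joint cumulants. The sum runs over the partitions of the variables in which no block lies within one factor. Here a block of size $m$ contributes $\kappa_m$ if its indices coincide, and 0 otherwise.

In each term of $EI(T)^4$, every summation index thus occurs in at least two copies of $T$. Repeated use of the Schwarz inequality gives $EI(T)^4\le K|T|^4$, so $I$ extends to all square summable tensors. Since $I(u_1\otimes\cdots\otimes u_k)$ is a polynomial in the $e(u_i)$, the centered variable $I(T)$ is $\mathscr M(U)$-measurable for $T\in U^{\otimes k}$.

Take $T,T'$ as in (2.1). Davydov's inequality [5], $|\operatorname{Cov}(\xi,\eta)|\le12\alpha^{1/2}\|\xi\|_{L^4}\|\eta\|_{L^4}$, gives $|EI(T)I(T')|\le K\alpha^{1/2}$. In the diagram formula for this expectation, the partition with one block contributes $\kappa_{k+l}\langle\operatorname{dg}T,\operatorname{dg}T'\rangle$. Any other partition contributes a tensor product of such bilinear forms of lower orders, whose norm is the product of the corresponding numbers $|\kappa_{k'+l'}|\gamma_{k'l'}$. Induction on $k+l$ completes the proof. □

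For the rest of this section Conditions I and II are assumed, and the index set is $\{1,\dots,d\}$. No constant will depend on $d$, $U$ or $V$.

Let $\partial$ be the closure of $d/dx$ in $L^2(\mu)$. Its adjoint is $\partial^*\varphi=w\varphi-\varphi'$. Cutting off and mollifying shows that $C_c^\infty$ is a core for both operators. By Condition II they have the same domain, and I and II hold on it. This domain contains $1$ and $x$, so $w=\partial^*1\in L^2(\mu)$, $\langle w,1\rangle=0$ and $\langle w,x\rangle=1$.

Put $L=\partial^*\partial$. On $L^2(\mu^d)$, with a subscript indicating the coordinate acted on, put

$$\mathscr L=\sum_jL_j,\qquad M_j=\partial_j\partial_j^*+\sum_{i\ne j}L_i,\qquad \|F\|_+^2=\|F\|^2+\|\nabla F\|^2 .$$

For vector fields, inner products and squared norms are summed over the components. Operators on functions act on each component, while $P$ and $Q$ act on the index of the component. The polar decomposition of $\partial$ gives $\partial e^{-sL}=e^{-s\partial\partial^*}\partial$ on the domain of $\partial$, whence

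$$\partial_j(\mathscr L+\lambda)^{-1}=(M_j+\lambda)^{-1}\partial_j,\qquad\lambda>0.\tag{2.4}$$

Let $E_j$ denote integration in the $j$th coordinate, and $E_b$ integration in a set $b$ of coordinates. The Hoeffding components of $F$ are $F_S=\prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j\,F$. They are orthogonal for both $\|\cdot\|$ and $\|\cdot\|_+$, since the $E_j$ commute with $\mathscr L$. Let $\Pi_r$ be the projection on the components of degree $|S|=r$. On its range, $\sum_j(1-E_j)=r$ and $\mathscr L\ge r/C_0$.

Finally, let $\mathscr C(U)$ be the class of smooth functions, bounded together with all their derivatives, whose gradient lies in $U$ at every point.

LEMMA 2.2. (i) *If $g\in\mathscr C(V)$ and $\|X\|_+<\infty$, then $|\langle\nabla g,X\rangle|\le K\|g\|\,\|QX\|_+$.*

(ii) *Let $b$ range over disjoint sets of indices. Let $v_b$ be vectors with $|v_b|\le\eta$, and let $F_b$ be functions of degree at most $r$ with $E_bF_b=0$. Then $\|\sum v_bF_b\|^2\le r\eta^2\sum\|F_b\|^2$, and the same holds for $\|\cdot\|_+$.*

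PROOF. For smooth compactly supported $X$, integration by parts and Condition II give

$$\Big\|\sum_j\partial_j^*X_j\Big\|^2=\sum_j\|\partial_j^*X_j\|^2+\sum_{i\ne j}\langle\partial_jX_i,\partial_iX_j\rangle\le K\|X\|_+^2 .$$

The bound extends by density. Since $\langle\nabla g,X\rangle=\langle\nabla g,QX\rangle$, part (i) follows.

For (ii), the component $(F_b)_S$ vanishes unless $S$ meets $b$, and a set $S$ of size at most $r$ meets at most $r$ of the sets $b$. Apply the Schwarz inequality for each $S$ and sum. □

The next lemma shows that high frequencies contribute little to a covariance.

LEMMA 2.3. *For each $0<\varepsilon\le\frac12$ there is a $\lambda>0$ such that, for $f\in\mathscr C(U)$ and $g\in\mathscr C(V)$,*

$$|\langle f,g\rangle-\langle f,\lambda(\mathscr L+\lambda)^{-1}g\rangle|\le2(\|PQ\|+2\varepsilon)\|f\|\|g\|.$$

PROOF. Take $\lambda=C_\varepsilon/\varepsilon$ and $R=(\mathscr L+\lambda)^{-1}$. By Condition II, the quadratic forms of $M_j$ and $\mathscr L$ differ by at most $\varepsilon$ times that of $\mathscr L+\lambda$. Hence $(M_j+\lambda)^{-1}=R^{1/2}(1+B_j)^{-1}R^{1/2}$, with $B_j$ self-adjoint and $\|B_j\|\le\varepsilon$. By (2.4), the difference to be estimated is

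$$\langle f,\mathscr LRg\rangle=\sum_j\langle R^{1/2}\partial_jf,(1+B_j)^{-1}R^{1/2}\partial_jg\rangle .$$

The same identity with $g=f$ gives $\|R^{1/2}\nabla f\|^2\le2\|f\|^2$, and similarly for $g$. The fields $R^{1/2}\nabla f$ and $R^{1/2}\nabla g$ take their values in $U$ and $V$ respectively, and $\|(1+B_j)^{-1}-1\|\le2\varepsilon$. The lemma follows. □

Now fix $t>0$ and an integer $r\ge0$, on which constants may depend. Put $\Gamma=e^{-t\mathscr L}\Pi_r$. For a centered $\varphi\in L^2(\mu)$, let $a(\varphi)g$ be the vector field with components $a_j(\varphi)g=E_j[\varphi(e_j)g]$. In particular $a_j(w)g=E_j\partial_jg$. We have

$$\|\Gamma F\|_+\le K\|F\|,\qquad\|\Gamma\nabla g\|\le K\|g\|,\qquad\|\Gamma a(\varphi)g\|\le K\|\varphi\|\|g\|.\tag{2.5}$$

The first bound comes from the spectral theorem, and the second from Lemma 2.2(i) with $X=\Gamma^2\nabla g$. The third holds because $\|\Gamma a_j(\varphi)g\|\le\|\varphi\|\,\|(1-E_j)\Pi_{r+1}g\|$.

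Let $\mathscr S=\{1,-1\}$ if $\mu$ is symmetric, and $\mathscr S=\{1\}$ otherwise. The following lemma says that a function in $\mathscr C(V)$ depends almost linearly on the coordinates with short columns, and almost symmetrically on two coordinates with nearly equal columns.

LEMMA 2.4. *Let $\varphi\in L^2(\mu)$ be orthogonal to $1$ and $x$, and odd if $\mu$ is symmetric. There is a function $\omega$, depending only on $\mu,\varphi,r,t$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the following hold for $g\in\mathscr C(V)$, $\|g\|\le1$ and $\xi=\Gamma a(\varphi)g$.*

(i) $\sum_{|Q_j|\le\eta}\|\xi_j\|^2\le\omega(\eta)$.

(ii) *If $\sigma\in\mathscr S$ and $(i,j)$ ranges over disjoint pairs with $|Q_i-\sigma Q_j|\le\eta$, then $\sum\|E_iE_j(\xi_i-\sigma\xi_j)\|^2\le\omega(\eta)$.*

PROOF. We treat both parts together. In (i) the blocks $b$ are single indices, $c=1$ and $\psi=\varphi$. In (ii) they are the pairs, $c=(1,-\sigma)$ and $\psi(x_1,x_2)=\varphi(x_1)-\sigma\varphi(x_2)$. Let $c_b\in\mathbb R^d$ be the copy of $c$ on the block $b$, so that $|Qc_b|\le\eta$. We must bound $\sum\|Y_b\|^2$, where $Y_b=\Gamma E_b[\psi(e_b)g]$.

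Let $\partial_c$ be the derivative in the direction $c$. We claim that $\psi$ is in the $L^2$ closure of the functions $\partial_c^*\theta$, where $\theta=\theta_0-E\theta_0$ and $\theta_0\in C_c^\infty$. Indeed, if $F$ is orthogonal to all of these, then $\partial_cF$ is a constant in the sense of distributions. In case (i), $F$ is then affine and so orthogonal to $\psi$. In case (ii), $F$ is a multiple of $x_1$ plus a function of $x_1+\sigma x_2$. The map $(x_1,x_2)\mapsto(\sigma x_2,\sigma x_1)$ preserves $\mu^2$ and $x_1+\sigma x_2$, and changes the sign of $\psi$. So again $F\perp\psi$, and the claim follows.

Write accordingly $\psi=\partial_c^*\theta+\chi$, with $\chi$ centered and $\|\chi\|\le\varepsilon$. The function $Z_b=\Gamma Y_b$ has degree $r$ and does not depend on $e_b$. Therefore

$$\sum\|Y_b\|^2=\Big\langle\nabla g,\sum c_b\theta(e_b)Z_b\Big\rangle+\Big\langle g,\sum\chi(e_b)Z_b\Big\rangle .$$

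By Lemma 2.2 and (2.5), the right side is at most $K(\eta\|\theta\|_++\varepsilon)(\sum\|Y_b\|^2)^{1/2}$. As $\varepsilon$ is arbitrary and $\theta$ does not depend on $\eta$, the lemma follows. □

## 3. A sufficient condition for asymptotic independence

In this section $\mathscr K$ is a set of exponents. If $\mathscr S=\{1,-1\}$, it is an infinite set of odd integers $k\ge3$. If $\mathscr S=\{1\}$, it is a set of integers $k\ge2$ with infinitely many members of each parity. The first two lemmas are deterministic and hold for either choice.

LEMMA 3.1. *Given $c,\varepsilon>0$, there is a finite family of polynomials in the span of $\{s^k:k\in\mathscr K\}$ with the following property. Suppose that $c\le|s_0|\le2$, $\sum_{i\ge1}s_i^2\le4$, and $|s_i-\sigma s_0|\ge c$ for all $i\ge1$, $\sigma\in\mathscr S$. Then some member $\pi$ satisfies*

$$|\pi(s_0)-1|\le\varepsilon,\qquad|\pi(s_i)|\le\varepsilon s_i^2\quad(i\ge1).$$

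PROOF. Arrange $s_1,s_2,\dots$ by decreasing modulus, adding zeros if necessary. Then $|s_i|\le2i^{-1/2}$, so the sequences in question form a compact set for uniform convergence. Since $\pi(s)/s^2$ is a polynomial, the conditions $|\pi(s_0)-1|<\varepsilon$ and $\sup_{i\ge1}|\pi(s_i)/s_i^2|<\varepsilon$ are open. It therefore suffices to meet them for one sequence.

The compact set $\{0,\pm s_0,\pm s_1,\dots\}$ can accumulate only at 0. On it define the continuous function $h$ by $h(\sigma s_0)=\sigma s_0^{-2}$ for $\sigma\in\mathscr S$, and $h=0$ elsewhere. We need $h$ to lie in the closed span of the $s^{k-2}$, $k\in\mathscr K$.

Let $m$ be a finite signed measure on this set that annihilates these powers. For odd $k\in\mathscr K$ we have $\sum_{s>0}[m(s)-m(-s)]s^{k-2}=0$. Letting $k\to\infty$ shows that there is no largest $s$ with a nonzero bracket, so $m(s)=m(-s)$ for all $s>0$. If $\mathscr S=\{1\}$, the even exponents give $m(s)=-m(-s)$ as well. In both cases $\int h\,dm=0$, and the Hahn–Banach theorem applies. □

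For $0<\eta\le\delta/2<\frac14$, let $\mathscr E$ be the set of triples $(i,j,\sigma)$ with

$$i\ne j,\qquad\sigma\in\mathscr S,\qquad|Q_i|,|Q_j|\ge\delta,\qquad|Q_i-\sigma Q_j|\le\eta .$$

Such a triple has $|Q_{ij}|\ge\delta^2/2$, while $\sum_iQ_{ij}^2\le1$. Hence $\mathscr E$ is a union of at most $K_\delta$ families of disjoint pairs, each family having a fixed sign.

LEMMA 3.2. *Given $\delta,\eta$ as above and $\varepsilon>0$, there are a finite $\mathscr K_0\subset\mathscr K$ and a constant $C$ such that, for all $d$, all $U,V\subset\mathbb R^d$, all $x\in\mathbb R^d$ and every set $S$ of indices,*

$$|Px|^2\le6\sum_{|Q_j|\le2\delta}x_j^2+6\sum_{(i,j,\sigma)\in\mathscr E;\ i,j\notin S}(x_i-\sigma x_j)^2+\Big(12\varepsilon+C\max_{k\in\mathscr K_0}\gamma_{1k}^2+C|S|\tau^2\Big)|x|^2 .$$

PROOF. Put $D=\delta^{-4}$ and $\varepsilon'=\varepsilon^{1/2}/(4+2D^{1/2})$. We define scales recursively, starting from $\eta_1=\eta$. Given $\eta_m$, let $\mathscr P_m$ be the family of Lemma 3.1 for $c_m=\eta_m^2\delta^2/(9D^2)$ and $\varepsilon'$. Choose $\eta_{m+1}\le\eta_m/3$ so small that each member of $\mathscr P_m$ oscillates by at most $\varepsilon'$ on subintervals of $[-2,2]$ of length $2\eta_{m+1}$.

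*Grouping the columns.* Let $N(j)=\{i:|Q_{ij}|\ge\delta^2\}$, a set of at most $D$ indices. Consider the pseudometric $\Delta(i,j)=\min_{\sigma\in\mathscr S}|Q_i-\sigma Q_j|$. Call $j$ *long* if $|Q_j|>2\delta$. If $j$ is long and $\Delta(i,j)\le\eta$, then $i\in N(j)$ and $|Q_i|\ge\delta$.

Call a long $j$ *bad* at scale $m$ if $\eta_{m+1}<\Delta(i,j)\le\eta_m$ for some $i$. Each $j$ is bad at no more than $D$ scales. We can thus fix $m\le\lceil D/\varepsilon\rceil$ with $\sum_{j\text{ bad}}x_j^2\le\varepsilon|x|^2$.

For each remaining long $j$, define the class

$$G(j)=\{i:\Delta(i,j)\le\eta_{m+1}\}=\{i:\Delta(i,j)\le\eta_m\}.$$

Two classes are equal or disjoint, since $3\eta_{m+1}\le\eta_m$. Let $\mathscr R$ contain one such $j$ for each class that does not meet $S$. For $j\in\mathscr R$ and $i\in G(j)$, let $\sigma_i$ be the sign attaining $\Delta(i,j)$, and put $y_i=\sigma_ix_j$. Put $y_i=0$ for all other $i$.

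The vector $x-y$ is a sum of four pieces. The first is the restriction of $x$ to some indices that are not long, and the second is its restriction to some bad indices. The third consists of the differences $x_i-\sigma_ix_j$ on the classes of $\mathscr R$. The fourth is the restriction of $x$ to the classes that meet $S$. This last piece involves at most $D|S|$ indices, each with $|P_i|\le\tau/\delta$, so its image under $P$ has squared norm at most $D|S|\tau^2\delta^{-2}|x|^2$.

It thus suffices to find $z$ with

$$|z-y|^2\le\varepsilon|x|^2,\qquad|Pz|\le C\max_{k\in\mathscr K_0}\gamma_{1k}\,|x|.\tag{3.1}$$

*Separating the classes.* For $j\in\mathscr R$ consider

$$v_j=Q_j+\sum_{l\in N(j)}t_{jl}Q_l\in V,\qquad0\le t_{jl}\le\delta^2/D .$$

Its coordinates $v_j(i)=\langle v_j,Q_i\rangle$ satisfy $v_j(j)\ge3\delta^2$, and $|v_j(i)|\le2\delta^2$ for $i\notin N(j)$.

Let $i\in N(j)\setminus G(j)$ and $\sigma\in\mathscr S$. Then $v_j(i)-\sigma v_j(j)$ is an affine function of the $t_{jl}$, and applying $\partial/\partial t_{ji}-\sigma\,\partial/\partial t_{jj}$ to it gives $|Q_i-\sigma Q_j|^2>\eta_m^2$. For independent uniform $t_{jl}$, its modulus is therefore below $c_m$ with probability at most $4c_mD/(\eta_m^2\delta^2)=4/(9D)$. There are at most $2D$ pairs $(i,\sigma)$, so we can choose the $t_{jl}$ to make

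$$|v_j(i)-\sigma v_j(j)|\ge c_m\qquad\text{for all }i\notin G(j),\ \sigma\in\mathscr S.\tag{3.2}$$

The matrix expressing the $v_j$ in terms of the $Q_l$ has row and column sums at most 2. Hence

$$|v_j|\le2,\qquad\sum_{j\in\mathscr R}\langle v,v_j\rangle^2\le4|v|^2\quad(v\in\mathbb R^d).\tag{3.3}$$

*Construction of $z$.* By (3.2) and Lemma 3.1 with $s_0=v_j(j)$, there is a $\pi_j\in\mathscr P_m$ with $|\pi_j(s_0)-1|\le\varepsilon'$ and $|\pi_j(v_j(i))|\le\varepsilon'v_j(i)^2$ for $i\notin G(j)$. Since $\pi_j(\sigma s)=\sigma\pi_j(s)$ for $\sigma\in\mathscr S$, the choice of $\eta_{m+1}$ gives $|\pi_j(v_j(i))-\sigma_i|\le2\varepsilon'$ for $i\in G(j)$. Put

$$z_i=\sum_{j\in\mathscr R}x_j\pi_j(v_j(i)).$$

By (3.3), the matrix $(v_j(i)^2)$ has row and column sums at most 4. The classes are disjoint and have at most $D$ elements. Hence $|z-y|\le(4+2D^{1/2})\varepsilon'|x|$, which is the first part of (3.1).

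Let $\mathscr K_0$ consist of the exponents occurring in $\mathscr P_1,\dots,\mathscr P_{\lceil D/\varepsilon\rceil}$, and write $\pi_j(s)=\sum_k\pi_{jk}s^k$. Then

$$z=\sum_{k\in\mathscr K_0}\operatorname{dg}T_k,\qquad T_k=\sum_jx_j\pi_{jk}v_j^{\otimes k}\in V^{\otimes k}.$$

As $k\ge2$, (3.3) shows that the Gram matrix $(\langle v_j,v_{j'}\rangle^k)$ has bounded absolute row sums, so $|T_k|\le C|x|$. Finally $|P\operatorname{dg}T_k|\le\gamma_{1k}|T_k|$ by (2.1). This proves (3.1). □

THEOREM 3.1. *Let $\mu$ satisfy Conditions* I *and* II. *Suppose that along a sequence of pairs $(U_n,V_n)$ we have $\|PQ\|\to0$, $\tau\to0$, and $\gamma_{1k}+\gamma_{k1}\to0$ for each $k\in\mathscr K$. Then $\rho(U_n,V_n)\to0$.*

(The set $\mathscr K$ need not be related to the cumulants of $\mu$.)

PROOF. The variables $F(e(u_1),\dots,e(u_m))$, with $F\in C_c^\infty$ and the $u_i$ orthonormal in $U$, are dense in $L^2(\mathscr M(U))$. The numbers $\gamma_{kl}$ and $\tau$ do not increase on passing to subspaces, and for finite-dimensional subspaces they are continuous in the basis vectors. We may therefore take the $u_i$ finitely supported, and likewise for $V$.

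So let $U_n,V_n\subset\mathbb R^{d_n}$, and let $f\in\mathscr C(U_n)$ and $g\in\mathscr C(V_n)$ be centered and of norm 1. We suppress $n$, and must show that $\langle f,g\rangle\to0$. Put $A=\{j:|P_j|\le\tau^{1/2}\}$ and $B=A^c$, so that $|Q_j|\le\tau^{1/2}$ on $B$. Fix $t$ and $r$.

*Step 1.* We show that, for every centered $\varphi\in L^2(\mu)$ that is odd when $\mu$ is symmetric,

$$\|P\Gamma a(\varphi)g\|\to0,\qquad\|Q\Gamma a(\varphi)f\|\to0.\tag{3.4}$$

By symmetry it is enough to prove the first statement. Let $c=\langle\varphi,x\rangle$, so that Lemma 2.4 applies to $\varphi-cw$. We have

$$\Gamma a(\varphi)g=\xi+c\,\Gamma\nabla g-c\,\zeta,\qquad\xi=\Gamma a(\varphi-cw)g,\quad\zeta_j=\Gamma(1-E_j)\partial_jg .$$

All these fields are bounded, by (2.5). Since $\Gamma\nabla g$ has its values in $V$, we get $\|P\Gamma\nabla g\|\le K\|PQ\|$. Lemma 2.2(ii) gives $\|P1_A\zeta\|\le K\tau^{1/2}$. Both parts of Lemma 2.2 give

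$$\|1_B\zeta\|^2=\langle\nabla g,1_B\Gamma\zeta\rangle\le K\|Q1_B\Gamma\zeta\|_+\le K\tau^{1/2}.$$

Thus $\|P\zeta\|\to0$.

To treat $\xi$, choose an orthonormal basis of the range of $\Pi_r$ in which each element $\beta$ belongs to a single Hoeffding component $S(\beta)$. Apply Lemma 3.2 to $x=(\langle\xi_j,\beta\rangle)_j$ and $S=S(\beta)$, and sum over $\beta$. This gives

$$\|P\xi\|^2\le6\sum_{|Q_j|\le2\delta}\|\xi_j\|^2+6\sum_{\mathscr E}\|E_iE_j(\xi_i-\sigma\xi_j)\|^2+K\varepsilon+o(1).$$

By Lemma 2.4, $\limsup\|P\xi\|^2\le6\omega(2\delta)+K_\delta\,\omega(\eta)+K\varepsilon$. Letting $\eta\to0$ and then $\delta,\varepsilon\to0$ proves (3.4).

*Step 2.* Let $h=e^{-2t\mathscr L}\Pi_{r+1}g$. We show that

$$(r+1)\langle f,h\rangle=\sum_j\langle f,(1-E_j)h\rangle\to0.\tag{3.5}$$

Put $\varphi=e^{-2tL}x$ and $c=\langle\varphi,x\rangle$. Both $\varphi$ and $w$ satisfy the assumptions of Step 1. Define

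$$F=\Gamma a(w)f,\quad F'=\Gamma a(\varphi)f,\quad G=\Gamma a(w)g,\quad G'=\Gamma a(\varphi)g .$$

Let $X_j=\partial_jL_j^{-1}(1-E_j)h$. This function has degree at most $r+1$, and $\partial_j^*X_j=(1-E_j)h$. Conditions I and II give $\|X_j\|_+\le K\|(1-E_j)h\|_+$, so that $\|X\|_+\le K$. Moreover

$$E_jX_j=E_j[e_j\,\partial_j^*X_j]=E_j[e_jh]=\Gamma G'_j .$$

By Lemma 2.2, $\sum_{j\in A}\langle\partial_jf,(1-E_j)X_j\rangle=O(\tau^{1/2})$. The terms of (3.5) with $j\in A$ therefore add up to $\langle F,1_AG'\rangle+o(1)$. Each term of (3.5) is symmetric in $f$ and $g$, so those with $j\in B$ add up to $\langle F',1_BG\rangle+o(1)$.

By Lemma 2.4(i), $\|1_A(F'-cF)\|\to0$ and $\|1_B(G'-cG)\|\to0$. Hence the sum in (3.5) equals

$$\langle F,G'\rangle+\langle F',G\rangle-c\langle F,G\rangle+o(1).$$

Now $F_j=E_j\Gamma\partial_jf$, and $G'_j$ does not depend on $e_j$. So

$$\langle F,G'\rangle=\langle\Gamma\nabla f,G'\rangle=\langle\Gamma\nabla f,PG'\rangle\to0$$

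by (3.4). The other two inner products tend to zero in the same way, which proves (3.5).

*Step 3.* Since $\|e^{-2t\mathscr L}\Pi_r\|\le e^{-2tr/C_0}$, summing over the degrees gives $\langle f,e^{-2t\mathscr L}g\rangle\to0$ for each $t>0$. By dominated convergence, for each $\lambda>0$,

$$\langle f,\lambda(\mathscr L+\lambda)^{-1}g\rangle=\int_0^\infty\lambda e^{-\lambda s}\langle f,e^{-s\mathscr L}g\rangle\,ds\to0 .$$

Lemma 2.3 now gives $\limsup|\langle f,g\rangle|\le4\varepsilon$ for every $0<\varepsilon\le\frac12$. □

## 4. Main results: the criterion for strong mixing

Call a pair $(k,l)$ of positive integers *admissible* if $\mu$ is asymmetric or $k+l$ is even. Let $D_P$ and $D_Q$ be the diagonal matrices with entries $P_{jj}^{1/2}=|P_j|$ and $Q_{jj}^{1/2}=|Q_j|$.

THEOREM 4.1. *Let $\mu$ be non-normal and satisfy Conditions* I–III. *For any sequence of pairs $(U_n,V_n)$ of closed subspaces of $\ell^2$, the following are equivalent:*

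(a) $\alpha(U_n,V_n)\to0$;

(b) $\rho(U_n,V_n)\to0$;

(c) $\|P^{\circ k}Q^{\circ l}\|\to0$ *for all $k,l\ge1$ with $\kappa_{k+l}\ne0$;*

(d) $\|P^{\circ k}Q^{\circ l}\|\to0$ *for all admissible $(k,l)$.*

THEOREM 4.2. *Let $\mu$ satisfy Condition* I *and have a density $e^{-W}$ with $W'$ Lipschitz on $\mathbb R$. There is a constant $K$, depending only on $\mu$, such that for all closed subspaces $U,V$,*

$$\|PQ\|\le\rho(U,V)\le K\big(\|PQ\|+\|D_PQ\|+\|D_QP\|\big).$$

REMARKS 4.1. (i) The normal, symmetric and asymmetric cases are distinct. Let $U$ be spanned by $(1,\dots,1)\in\mathbb R^{2n}$. If $V=U^\perp$, then $PQ=0$ but $\gamma_{13}\to1$. So, among the laws considered, the mean is asymptotically independent of the residuals only for the normal law (compare the Kagan–Linnik–Rao theorem [12]). If $V$ corresponds instead to the differences $e_{2i-1}-e_{2i}$, then $\gamma_{kl}=0$ for odd $l$, $\gamma_{kl}\to0$ for $k\ge2$, and $\gamma_{12}=2^{-1/2}$. Asymptotic independence then holds exactly for the symmetric laws.

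(ii) Take two disjoint symmetric sets of Fourier frequencies of $(e_1,\dots,e_n)$, each with at most $\varepsilon n$ elements. Then $PQ=0$ and $P_{jj},Q_{jj}\le\varepsilon$, so Theorem 4.2 gives $\rho\le K\varepsilon^{1/2}$ for every $n$. This order is exact when $\kappa_3\ne0$. Indeed, if $V$ corresponds to $\varepsilon n$ nonzero frequencies, the correlation of $\sum e_j$ with $|Qe|^2$ is $\kappa_3\varepsilon^{1/2}(2+\kappa_4\varepsilon)^{-1/2}$.

(iii) Some smoothness and some restriction on the tails are needed. Compare $e_0$ with the pair $(e_1+se_0,\,e_2+se_0)$, where $0<s<1$. By (2.3), $\gamma_{kl}\le2s$. For symmetric signs the pair determines $e_0$, so $\alpha=\frac14$. For Student laws $\rho=1$, because the correlation between the events $\{se_0>x\}$ and $\{\min(e_1,e_2)+se_0>x\}$ tends to 1 as $x\to\infty$. We do not claim that Conditions I–III are the weakest possible, and Theorem 4.1 gives no rate for $\rho$.

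PROOFS. We begin with Theorem 4.1. By (2.2), we may work with $\gamma_{kl}$ in (c) and (d). Clearly (b) implies (a), and (d) implies (c). By Lemma 2.1, (a) implies (c).

Assume (c). Infinitely many even cumulants are nonzero. Otherwise $e_1-e_2$ would be normal by Marcinkiewicz's theorem, and $\mu$ would be normal by Cramér's theorem. Together with Condition III, this shows that $\mathscr K=\{k\ge2:\kappa_{k+1}\ne0\}$ is a set of the kind required in Section 3.

Choose an even $l\ge2$ with $\kappa_{2+l}\ne0$. Taking $T=P_j^{\otimes2}$ and $T'=Q_j^{\otimes l}$ in (2.1) gives

$$\gamma_{2,l}\ge\sum_iP_{ij}^2Q_{ij}^l\ge(|P_j||Q_j|)^{2l},$$

so $\tau\to0$. Also $\|PQ\|\to0$, because $\kappa_2=1$. Theorem 3.1 now gives (b).

The hypotheses of Theorem 3.1 just verified involve $\mu$ only through $\mathscr S$. Let $\mu'$ be the standardized law of $\epsilon_1-\vartheta\epsilon_2$, where $\epsilon_1,\epsilon_2$ are independent standard exponentials, with $\vartheta=1$ if $\mu$ is symmetric and $\vartheta=2$ otherwise. By Remark 2.1, $\mu'$ satisfies Conditions I and II. Hence $\rho(U_n,V_n)\to0$ also when the $e_j$ have law $\mu'$. For $m\ge2$, the $m$th cumulant of $\mu'$ is a positive multiple of $1+(-\vartheta)^m$. Lemma 2.1, applied to $\mu'$, therefore gives (d).

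We turn to Theorem 4.2. The lower bound comes from linear functions. For the upper bound we may, as before, work in $\mathbb R^d$ with centered $f\in\mathscr C(U)$ and $g\in\mathscr C(V)$ of norm 1.

Condition II holds, and $M_j=\mathscr L+w'(e_j)$ with $w'$ bounded. The kernel of $\partial^*$ is trivial, since $e^W\notin L^2(\mu)$. Thus $\partial\partial^*\ge1/C_0$, and letting $\lambda\to0$ in (2.4) gives the Helffer–Sjöstrand formula

$$\langle f,g\rangle=\sum_j\langle\partial_jf,M_j^{-1}\partial_jg\rangle.\tag{4.1}$$

Put $R=(\mathscr L+1)^{-1}$. As $R\le KM_j^{-1}$, the same formula for $\|f\|^2$ and $\|g\|^2$ gives $\|R^{1/2}\nabla f\|,\|R^{1/2}\nabla g\|\le K$.

For $s\ge0$ let $m(s)=\langle1,(\partial\partial^*+s)^{-1}1\rangle$, and put $\Delta_j=M_j^{-1}-m(\mathscr L)$. The definition of $m$ gives $E_j\Delta_jE_j=0$. The resolvent identity gives

$$|m(s)-(s+1)^{-1}|\le K(s+1)^{-2},\qquad M_j^{-1}-R=R\,[1+(1-w')M_j^{-1}](1-w')\,R .$$

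Hence $\Delta_j=RB_jR$ with $\|B_j\|\le K$. It follows that, for any functions $F,G$,

$$|\langle F,\Delta_jG\rangle|\le K\big(\|R(1-E_j)F\|\,\|RG\|+\|RF\|\,\|R(1-E_j)G\|\big).\tag{4.2}$$

Since $w'$ is bounded, the norms $\|(M_j+1)^{-1}\cdot\|$ and $\|R\,\cdot\|$ are equivalent. For $F\in\mathscr C(U)$ we have $\partial_jF=\sum_iP_{ij}\partial_iF$. Condition I and (2.4) then yield

$$\begin{aligned}\|R(1-E_j)F\|&\le K\|\partial_jRF\|\le K\|R\,\partial_jF\|\le K|P_j|\,\|R\nabla F\|\\&\le K|P_j|\,\|\nabla RF\|\le K|P_j|\,\|R^{1/2}F\|.\end{aligned}$$

Use this bound and its analogue for $V$ in (4.2), with $F=\partial_jf\in\mathscr C(U)$ and $G=\partial_jg\in\mathscr C(V)$. From (4.1) we obtain

$$|\langle f,g\rangle|\le|\langle\nabla f,m(\mathscr L)\nabla g\rangle|+K\sum_j(|P_j|+|Q_j|)\,\|R^{1/2}\partial_jf\|\,\|R^{1/2}\partial_jg\|.$$

The first term is at most $K\|PQ\|$, because $0\le m(\mathscr L)\le KR$. The fields $R^{1/2}\nabla f$ and $R^{1/2}\nabla g$ have their values in $U$ and $V$, so the Schwarz inequality bounds the second term by $K(\|D_PQ\|+\|D_QP\|)$. □

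Consider now an array $Y_{Ni}=e(b_{Ni})$ with arbitrary $b_{Ni}\in\ell^2$. Let $\alpha(n)$, $\rho(n)$ and $\gamma_{kl}(n)$ be the suprema, over $N$ and $m$, of the corresponding coefficients for the closed spans of $\{b_{Ni}:i\le m\}$ and $\{b_{Ni}:i\ge m+n\}$. Let $\alpha^*(n)$, $\rho^*(n)$ and $\gamma^*_{kl}(n)$ be the suprema over $N$ and all pairs of sets of indices $i$ at distance at least $n$. In the three corollaries below, $\mu$ is as in Theorem 4.1.

COROLLARY 4.1. *The array is strong mixing, that is $\alpha(n)\to0$, iff $\rho(n)\to0$, and iff $\gamma_{kl}(n)\to0$ for all admissible $(k,l)$. The same holds for the starred coefficients, and for vector-valued arrays and random fields with any prescribed collections of pairs of index sets.*

PROOF. The suprema tend to zero iff the coefficients tend to zero for every choice of one pair for each $n$. Apply Theorem 4.1 to each such choice. □

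For stationary series with any number of noise sources, the criterion can usually be put in terms of ordinary correlations.

COROLLARY 4.2. *Let $Y_n=\sum_{k\in\mathbb Z}\Phi_k\mathbf e_{n-k}$, where the $\Phi_k$ are real $p\times p'$ matrices with $\sum\|\Phi_k\|^2<\infty$, and the coordinates of the $\mathbf e_n$ are i.i.d. with law $\mu$. Suppose that none of the $p'$ column sequences of $(\Phi_k)$ is zero or is, up to sign, a translate of another. Let $\theta(n)$ be the supremum of the correlations between linear forms in $\{Y_i:i\le0\}$ and in $\{\mathbf e_i:i\ge n\}$, or in $\{Y_i:i\ge0\}$ and in $\{\mathbf e_i:i\le-n\}$. Then $\{Y_n\}$ is strong mixing iff $\theta(n)\to0$.*

PROOF. By (2.3), $\gamma_{kl}(2n)\le2\theta(n)$, which proves sufficiency.

Conversely, let $U$ and $V_n$ correspond to $\{Y_i:i\le0\}$ and $\{Y_i:i\ge n\}$, and let $H$ be the closure of $\bigcup_{n\in\mathbb Z}V_n$. Fix a coordinate $j$ at time 0. By hypothesis, none of the functionals $v(j)$ and $v(i)\pm v(j)$, $i\ne j$, vanishes identically on $H$. By Baire's theorem they are all nonzero at some unit vector $v\in H$. Since $v(i)\to0$, Lemma 3.1 with odd exponents gives a polynomial $\pi$ such that

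$$\sum_i|\pi(v(i))-1_{\{i=j\}}|<\varepsilon .$$

This condition is open in $v\in\ell^2$, so we may take $v\in V_{-m}$ for some $m$. We may also take its Fourier transform $\hat v$ bounded. For this, multiply $\hat v$ by the outer function of modulus $\min(1,M/|\hat v|)$ in the forward shift, and let $M$ be large.

Do this for each coordinate at time 0, and translate in time to obtain $v_j,\pi_j$ for every $j$. The $v_j$ satisfy (3.3) with other constants. For finitely supported $x$ carried by the times $\ge n$, put $z_i=\sum_jx_j\pi_j(v_j(i))$. Young's inequality gives $|z-x|\le p'\varepsilon|x|$. As at the end of the proof of Lemma 3.2, $|Pz|\le C\max_k\gamma_{1k}(n-m)|x|$, the maximum being over finitely many odd $k$. By Corollary 4.1, $\sup|Px|/|x|\to0$ as $n\to\infty$. This is the first half of $\theta(n)\to0$, and time reversal gives the second. □

Finally we return to the processes of [14]. Suppose that $b_{Ni}\ne0$, and let $X_{Ni}$ be the uniform rv obtained by applying to $Y_{Ni}$ its own df. For constants with $\sum_ic_{Ni}^2=1$, put

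$$Z_N(t)=\sum_{i=1}^Nc_{Ni}\big(I_{[X_{Ni}\le t]}-t\big),\qquad0\le t\le1 .$$

COROLLARY 4.3. *Suppose that $\gamma^*_{kl}(n)\to0$ for all admissible $(k,l)$, that $\max_i|c_{Ni}|\to0$, and that $EZ_N(s)Z_N(t)$ converges for all $s,t$. Let $q$ be continuous and positive on $(0,1)$, symmetric about $\frac12$ and nondecreasing on $(0,\frac12]$, with $\int_0^1q^{-2}<\infty$. Then $Z_N/q$ converges weakly in $D[0,1]$ to a continuous centered Gaussian process.*

Here $Z_N/q=0$ at 0 and 1. No mixing rate is required, and the weights include those that [14] reaches only under $\phi$-mixing. By (2.3), the first hypothesis holds if the covariance matrices of the rows are uniformly bounded below, and the matrices $(b_{Nij})$, $j\in\mathbb Z$, can be approximated in operator norm by band matrices, uniformly in $N$.

PROOF. By Corollary 4.1, $\rho^*(n)\to0$. This makes two known results available for centered functions $\xi_i$ of the individual $X_{Ni}$. By [21],

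$$E\Big|\sum\xi_i\Big|^p\le K\Big[\Big(\sum E\xi_i^2\Big)^{p/2}+\sum E|\xi_i|^p\Big],\qquad p=2,4.\tag{4.3}$$

By [17], the standardized sums are asymptotically normal if Lindeberg's condition holds and $\sum E\xi_i^2=O(\operatorname{Var}\sum\xi_i)$. This gives the convergence of the finite-dimensional distributions, the case of a zero limiting variance being trivial.

For tightness we split the constants by sign, and so assume $c_i>0$ and $\sum c_i^2\le1$. We claim that, for $h\le x^2$,

$$\Pr\Big[\sup_{s\le t\le s+h}|Z_N(t)-Z_N(s)|>3x\Big]\le\Pr\big[|Z_N(s+h)-Z_N(s)|>x\big]+Kh^2x^{-4}.\tag{4.4}$$

We use chaining with a stopping level, as in [16]. Let $h_k=2^{-k}h$, and let $k(i)$ be the least $k\ge0$ with $h_k\le xc_i$. In the $i$th summand, round $t$ up or down to the grid $s+h_{k(i)}\mathbb Z$. This gives upper and lower bounds for $Z_N(t)$, with error at most $\sum c_ih_{k(i)}\le x$.

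Now telescope over the grids. Level 0 accounts for the first term in (4.4). The link at level $k\ge1$ is zero or an increment over one of $2^k$ cells, and it involves only indices with $c_i<2h_k/x$. By (4.3), its fourth moment is at most $K(h_k^2+h_k^3x^{-2})\le Kh_k^2$. The maximum over the cells thus has $L^4$ norm at most $Kh^{1/2}2^{-k/4}$. Summing over $k$ proves (4.4).

By (4.3) with $p=4$, the right side of (4.4) is at most $K(h^2+h\max c_i^2)x^{-4}$. Hence $Z_N$ is tight and its limit is continuous ([3], Theorem 15.5). With $p=2$, the right side is at most $Khx^{-2}$. Take $s=0$, $h=2^{-m}$ and $x=\varepsilon q(2^{-m-1})$, and sum over $m\ge M$. For large $M$ this gives

$$\Pr\Big[\sup_{0<t\le2^{-M}}|Z_N(t)|/q(t)>3\varepsilon\Big]\le K\varepsilon^{-2}\int_0^{2^{-M}}q^{-2}(t)\,dt$$

uniformly in $N$. The same bound holds near 1 and passes to the limit process. The corollary follows. □
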